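# Attaining the efficiency bound for transported and generalized survival effects with known effect modifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Survival effects estimated in a randomized trial often have to be carried to a population with different covariates. When the effect modifiers are known, reweighting can be confined to them. Martin, Díaz and Santacatterina (2026) proposed such estimators in discrete time and presented them as efficient. We derive the efficiency bound of their structured model in discrete, continuous or mixed time, and show that the variance of those estimators can exceed it by an arbitrarily large factor. The estimand is pathwise differentiable if and only if an explicit integral of harmonic means is finite. This characterization needs no uniform lower bound on selection probabilities, follow-up probabilities or hazards. Under positivity given the effect modifiers alone, and product rate conditions, we construct a cross-fitted, doubly robust estimator that attains the bound at every time point and converges as a process. It does not estimate any density in time.

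## 1 Introduction

Randomization identifies a treatment effect among the people who enter a trial. Decisions usually concern a different population, and when the effect varies with baseline covariates, the trial result must be adjusted. Weighting and doubly robust methods for this purpose were developed by Cole and Stuart (2010) and Dahabreh et al. (2019), among others.

With time-to-event outcomes, censoring must be handled as well. Lee et al. (2022) gave doubly robust estimators of survival effects in a target population. Westling et al. (2024) developed cross-fitted inference for survival curves in one population on a general time scale. Liu et al. (2026) showed how rare selection and heavy censoring inflate the nonparametric bound for generalization. Tenkorang et al. (2026) addressed limited follow-up by changing the target population.

Knowing the effect modifiers can improve precision without changing the target. Suppose the conditional effect depends on the covariates $W$ only through $V$, and the populations differ in $V$ only through $Z\subseteq V$. Rudolph et al. (2023) proposed reweighting on $Z$ alone for uncensored outcomes, and observed that this can either lower or raise the variance. Martin et al. (2026) carried the construction to discrete-time survival data. Their Theorem 3 gives influence functions that it calls efficient, and their Theorem 5 gives the corresponding estimators. They left continuous time open. For a scalar outcome whose conditional effect is shared by several trials, Su et al. (2024) found that the efficient influence function uses inverse-variance weights.

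In survival analysis the restriction holds at every time. Restrictions at other times are informative about the effect at a horizon $\tau$, and no weighting of the residual at $\tau$ recovers this information. We make three contributions.

1. We obtain the efficient influence function of the structured model, and a necessary and sufficient condition for its existence (Theorem 2). Whole covariate strata may be censored before $\tau$.
2. We determine exactly when the influence functions of Martin et al. are efficient (Theorem 3). Their loss is unbounded, even after optimal inverse-variance weighting (Section 4).
3. We construct an estimator that attains the bound along the entire curve (Theorem 5).

The score-operator method we use goes back to Begun et al. (1983). The discrete-time formula in Theorem 3(c) has the generalized least squares form of Chamberlain (1992). Reaching a bound through a growing or regularized set of moment conditions is an idea found in Newey (1993) and Carrasco and Florens (2000), and our bounded residuals adapt the overlap weights of Li et al. (2018). The main new step is a norm, equivalent to the censored-data information norm, in which the restrictions at different times separate.

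## 2 Notation, causal assumptions and estimands

Let $\Gamma=1$ indicate the source population and $\Gamma=0$ the target population, with $0<P(\Gamma=1)<1$. Let $W\in\mathbb R^d$ have known, possibly empty, subvectors $Z\subseteq V\subseteq W$. Treatment is $A\in\{0,1\}$, the event time is $T\in(0,K]\cup\{\infty\}$, and the censoring time is $C\in[0,K]$. With $\check T=T\wedge C$ and $\Delta=1(T\le C)$, we observe $n$ independent copies of
$$O=(W,\Gamma,\Gamma A,\Gamma\check T,\Gamma\Delta)\sim P.$$
We write $E_1$ for expectation given $\Gamma=1$, $\|\cdot\|$ for the $L^2(P)$ norm, $P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(P_n-P)$. Integrals $\int_0^t$ are over $(0,t]$.

Fix a finite measure $\mu$ on $(0,K]$. Counting measure on $\{1,\dots,K\}$ gives discrete time, and Lebesgue measure gives continuous time. Given $A=a$, $W=w$ and $\Gamma=1$, let $T$ have $\mu$-density $p_a(t\mid w)$ on $(0,K]$. Let $S_a(t\mid w)$ and $G_a(t\mid w)$ be the conditional probabilities of $T>t$ and $C\ge t$. Define
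$$\pi_a(W)=P(A=a\mid W,\Gamma=1),\qquad \pi^*(Z)=P(\Gamma=1\mid Z),\qquad q_a=\pi_aG_a,$$
$$\chi_t=G_0(t\mid W)G_1(t\mid W),\qquad m(t,V)=E_1(\chi_t\mid V).$$
Arguments are dropped when clear. Statements about $p_a,S_a,G_a,\pi_a$ hold almost surely in the source population.

### 2.1 Transport and generalization

Let $T_a$ be the potential event times. Put $\omega=1-\Gamma$ for transport and $\omega=1$ for generalization, and let $\alpha=E\omega$. Both estimands take the form
$$\lambda(t)=\alpha^{-1}E[\omega\{1(T_1>t)-1(T_0>t)\}].$$

**Assumption 1** (Consistency and exchangeability). In the source population, $T=T_A$ and $T_a\perp A\mid W$.

**Assumption 2** (Random censoring). In the source population, $T\perp C\mid A,W$.

### 2.2 The structured model

Fix $\tau\in(0,K]$.

**Assumption 3** (Effect modifiers). For some function $f$, almost surely $P(T_1>t\mid W,\Gamma)-P(T_0>t\mid W,\Gamma)=f(t,V)$ for all $t$.

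**Assumption 4** (Partial heterogeneity). $\Gamma\perp V\mid Z$.

**Assumption 5** (Weak positivity). $\pi_0$, $\pi_1$, $\pi^*$ and $m(\tau,V)$ are positive almost surely.

**Theorem 1** (Identification). *Under Assumptions 1–5,*
$$S_1(t\mid W)-S_0(t\mid W)=f(t,V)\quad\text{for all }t\le K,\tag{1}$$
*and $\lambda(t)=\alpha^{-1}E\{\omega f(t,V)\}$ is identified for $t\le\tau$.*

The structured model $\mathcal M$ consists of all laws of $O$ satisfying (1) and Assumptions 2, 4 and 5. The next condition is imposed on the true law only.

**Assumption 6** (Survivors and comparable arms). For some $\epsilon,\kappa>0$ and both $a$, we have $S_a(K\mid W)\ge\epsilon$, $\pi_a\ge\kappa$ and $G_a\ge\kappa G_{1-a}$.

Martin et al. bound $\pi_a$, $G_a$ and $\pi^*$ away from zero, and their proof of weak convergence does the same for $S_a$. Those conditions imply Assumptions 5 and 6. Ours also cover staggered entry, where the enrollment date is part of $W$ and late entrants have $G_a(\tau\mid W)=0$.

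## 3 Proposed estimators

Write $\omega_Z=E(\omega\mid Z)$, $f_Z=E(f\mid Z)$ and $r=\omega_Z/(\alpha\pi^*)$. The contribution of covariate sampling to the influence function will be
$$\varphi^c_t=\alpha^{-1}\big[\omega_Z\{f(t,V)-f_Z(t,Z)\}+\omega\{f_Z(t,Z)-\lambda(t)\}\big].$$

### 3.1 Efficient influence functions

Let $\Omega=\{(t,w):\chi_t>0\}$. With $1/0=\infty$ and $1/\infty=0$, set
$$\sigma(t,w)=\frac{p_1}{q_1}+\frac{p_0}{q_0}\ \text{ on }\Omega,\qquad \sigma=\infty\ \text{ off }\Omega,\qquad H(t,V)=\frac1{E_1\{1/\sigma(t,W)\mid V\}}.$$
Thus $\sigma$ is an instantaneous variance, and $H$ is its harmonic mean over subjects with the same effect modifiers. By Assumption 5, $H<\infty$ for $t\le\tau$. The key quantity is
$$\mathcal I=E\Big[\Gamma\,r(Z)^2\int_0^\tau H(t,V)\,d\mu(t)\Big].\tag{2}$$

Let $\mathcal L$ be the Hilbert space of pairs $u=(u_0,u_1)$ of functions of $(t,w)$, with
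$$\langle u,v\rangle=E\Big[\Gamma\sum_a\int q_ap_au_av_a\,d\mu\Big].$$
An element $u$ is a relative perturbation of the two event densities. Write $F^u_a(t)=\int_0^tu_ap_a\,d\mu$ and $e_u=u_1p_1-u_0p_0$. The perturbations compatible with (1) form the subspace
$$\mathcal U=\{u\in\mathcal L:\ e_u(t,W)=d_u(t,V)\text{ a.e. on }\Omega\text{ for some function }d_u\}.$$
Define the score operator $B$ and an operator $\mathcal K$ by
$$Bu=\Gamma\Big\{\Delta\,u_A(\check T,W)-(1-\Delta)\frac{F^u_A(\check T)}{S_A(\check T)}\Big\},\qquad
(\mathcal Ku)_a(t,W)=E_1\Big\{\frac{F^u_a(C)}{S_a(C)}\,\Big|\,C\ge t,A=a,W\Big\}.$$
For a function $x(t,w)$, let $(Mx)_a=(2a-1)x/(\sigma q_a)$ on $\Omega_+=\{0<\sigma<\infty\}$, and zero elsewhere. Let $\bar e_u=H\,E_1(1_{\Omega_+}e_u/\sigma\mid V)$ where $0<H<\infty$, and zero elsewhere. Finally, put
$$\Pi u=u-M(e_u-\bar e_u),\qquad u^\circ=-M\{rH\,1(t\le\tau)\}.$$

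Call a path $(P_\theta)\subset\mathcal M$ through $P$ *regular* if it is differentiable in quadratic mean and, for suitable versions, $\sup_v|f_\theta(\tau,v)-f(\tau,v)|=O(\theta)$. Pathwise differentiability, gradients and regularity of estimators refer to these paths.

**Theorem 2** (Efficient influence function). *Let $P\in\mathcal M$ satisfy Assumption 6.*

*(a) $\lambda(\tau)$ is pathwise differentiable at $P$ if and only if $\mathcal I<\infty$. If $\mathcal I=\infty$, no regular root-$n$ estimator exists.*

*(b) If $\mathcal I<\infty$, the efficient influence function is $\varphi^*_\tau=\varphi^c_\tau+Bu^*$, where $u^*$ is the unique solution in $\mathcal U$ of $(I+\Pi\mathcal K)u^*=u^\circ$. With $\gamma=2\epsilon/(1+\epsilon)$,*
$$u^*=\gamma\sum_{k\ge0}\{(1-\gamma)I-\gamma\Pi\mathcal K\}^ku^\circ.\tag{3}$$
*The operator in braces has norm at most $(1-\epsilon)/(1+\epsilon)$ on $\mathcal U$.*

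*(c) In that case the efficiency bound satisfies*
$$\|\varphi^c_\tau\|^2+\epsilon\,\mathcal I\ \le\ \|\varphi^*_\tau\|^2\ \le\ \|\varphi^c_\tau\|^2+\mathcal I.$$

The constants do not depend on the time scale, the censoring law or the overlap between populations. If event risks are at most 10%, the closed form (2) gives the outcome part of the bound to within 10%.

We next compare with earlier influence functions. On $\{\chi_t>0\}$, define the usual product-limit residuals
$$D_t=-S_A(t)\Big\{\frac{\Delta1(\check T\le t)}{S_A(\check T)G_A(\check T)}-\int_0^{t\wedge\check T}\frac{d(1/S_A)}{G_A}\Big\},\qquad \xi_t=\frac{2A-1}{\pi_A}D_t.$$
Set $\chi_t\xi_t=0$ when $\chi_t=0$. This product is bounded.

Let $\mathbb T$ be a countable dense subset of $(0,K]$ containing the atoms of $\mu$. In discrete time, take $\mathbb T=\{1,\dots,K\}$. Enumerate as $(t_j,b_j)_{j\ge1}$ all pairs of a time in $\mathbb T$ and a function $\cos(y^\top w)$ or $\sin(y^\top w)$ with $y\in\mathbb Q^d$. Define
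$$m_j(V)=E_1(b_j\chi_{t_j}\mid V),\qquad U_j=\Gamma\{b_j(W)m(t_j,V)-m_j(V)\}\chi_{t_j}\xi_{t_j}.$$
Let $\mathcal N$ be the closed span of the $U_j$ in $L^2(P)$, with orthogonal projection $\Pi_{\mathcal N}$.

**Theorem 3** (Comparison with single-time weighting). *Let $P\in\mathcal M$ satisfy Assumption 6.*

*(a) If $h(W)$ is bounded and $E_1(h\chi_\tau\mid V)=r$, then $\varphi^h=\varphi^c_\tau+\Gamma h\chi_\tau\xi_\tau$ is a gradient, and $\varphi_\tau^*=\varphi^h-\Pi_{\mathcal N}\varphi^h$.*

*(b) Suppose $G_a(K\mid W)$ and $\pi^*$ are bounded away from zero. The structured influence function of Martin et al., $\varphi^c_\tau+\Gamma r\xi_\tau$, is efficient if and only if $r\,E_1(\xi_t\xi_\tau\mid W)$ is a function of $V$ for every $t\in\mathbb T$.*

*(c) Suppose in addition that time is discrete. Let $\xi=(\xi_1,\dots,\xi_K)^\top$, and suppose the eigenvalues of $\Sigma(W)=E_1(\xi\xi^\top\mid W)$ are bounded away from zero. Then*
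$$\varphi^*_\tau=\varphi^c_\tau+\Gamma r\Big[\{E_1(\Sigma^{-1}\mid V)\}^{-1}\Sigma(W)^{-1}\xi\Big]_\tau.$$

The class in (a) includes inverse-variance weighting at time $\tau$. The condition in (b) is restrictive, because covariates that predict events or censoring affect these covariances even when they do not modify the effect.

### 3.2 Von Mises expansion and second-order remainder

Formula (3) involves event densities. Our estimator avoids them by using Theorem 3(a).

Consider fits $\hat S_a,\hat G_a,\hat\pi_a,\hat\pi^*,\hat f,\hat f_Z,\hat m,\hat m_j$. Decreasing $\kappa$ if necessary, we require the following throughout.

- $\hat S_a$ is a right-continuous survival function with $\hat S_a(0)=1$, and $\hat G_a\in[0,1]$ is nonincreasing.
- $\hat S_a,\hat\pi_a,\hat\pi^*,\hat m\in[\kappa,1]$, $\hat\pi_0+\hat\pi_1=1$, and $|\hat f|,|\hat f_Z|,|\hat m_j|\le1$.
- $\hat f,\hat f_Z,\hat m$ have total variation in $t$ at most $1/\kappa$.

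The fits may be step functions and need not satisfy (1). Hats on $q_a,\chi_t,\xi_t,\omega_Z$ denote plug-in versions. Define
$$\hat X_t=\hat\chi_t\{\hat\xi_t+\hat S_1(t)-\hat S_0(t)-\hat f(t,V)\},$$
$$\hat\psi_t=\frac{\Gamma\hat\omega_Z\hat X_t}{\hat\pi^*\hat m(t,V)}+\hat\omega_Z(\hat f-\hat f_Z)(t)+\omega\hat f_Z(t),\qquad
\hat U_j=\Gamma\{b_j\hat m(t_j,V)-\hat m_j\}\hat X_{t_j}.$$

**Assumption 7** (Positivity given the effect modifiers). $m(K,V)\ge\kappa$ and $\pi^*(Z)\ge\kappa$ almost surely.

The fits $\hat m$ and $\hat m_j$ target $\tilde m(t,V)=E_1(\hat\chi_t\mid V)$ and $\tilde m_j=E_1(b_j\hat\chi_{t_j}\mid V)$, with $\hat G_a$ held fixed. For an integer $J\ge1$, put
$$\zeta_n=\big\|\sup_t|\hat m-\tilde m|\big\|+\max_{j\le J}\|\hat m_j-\tilde m_j\|,\qquad
R_t=\hat\chi_t\sum_a(2a-1)\hat S_a(t)\int_0^t\Big(\frac{q_a}{\hat q_a}-1\Big)\,d\Big(\frac{S_a}{\hat S_a}\Big),$$
$$\rho_n=\sup_t\Big[E(\Gamma|R_t|)+\|\hat f(t)-f(t)\|\big(\|\hat\pi^*-\pi^*\|+\zeta_n\big)+\|\hat f_Z(t)-f_Z(t)\|\,\|\hat\pi^*-\pi^*\|\Big].$$
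Both $\hat X_t$ and $R_t$ are zero when $\hat\chi_t=0$. The symbol $\lesssim$ hides constants depending only on $\epsilon,\kappa,\alpha$.

**Theorem 4** (Second-order remainder). *If $P\in\mathcal M$ satisfies Assumptions 6 and 7, then, with the fits held fixed,*
$$\sup_t|E\hat\psi_t-\alpha\lambda(t)|+\max_{j\le J}|E\hat U_j|\lesssim\rho_n.$$

In discrete time, $E(\Gamma|R_t|)$ is bounded by products of hazard errors with treatment and censoring errors, as in Martin et al. In continuous time it is a cross-integral of the kind controlled in conditions (B5)–(B6) of Westling et al. (2024, arXiv version). The new term $\zeta_n$ involves only regressions on $V$.

### 3.3 Estimation algorithm and asymptotic properties

Split the sample into a fixed number of folds of nearly equal size. Each observation is evaluated with fits trained outside its fold, and all error terms are maximized over folds.

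1. Fit $\hat S_a,\hat G_a,\hat\pi_a,\hat\pi^*,\hat f,\hat f_Z$.
2. Regress $\hat\chi_t$ and $b_j\hat\chi_{t_j}$, for $j\le J$, on $V$ in the source sample to obtain $\hat m$ and $\hat m_j$.
3. Compute $\hat\lambda(t)=P_n\hat\psi_t/P_n\omega$ and $\hat\varphi_t=\{\hat\psi_t-\omega\hat\lambda(t)\}/P_n\omega$.
4. With $\hat U=(\hat U_1,\dots,\hat U_J)^\top$, let $\hat\beta_t$ minimize $P_n(\hat\varphi_t-\beta^\top\hat U)^2+|\beta|^2/J$.
5. Report
$$\tilde\lambda(t)=\hat\lambda(t)-\hat\beta_t^\top P_n\hat U,\qquad \hat v_t=P_n(\hat\varphi_t-\hat\beta_t^\top\hat U)^2.$$

We measure consistency of the fits by
$$\delta(W)=|\hat\pi_1-\pi_1|+\sum_a\sup_t\big\{|\hat G_a-G_a|+G_a|\hat S_a-S_a|\big\}(t),$$
$$\delta_n=\|\Gamma\delta\|+\big\|\sup_t|\hat f-f|\big\|+\big\|\sup_t|\hat f_Z-f_Z|\big\|+\|\hat\pi^*-\pi^*\|+\zeta_n.$$

**Theorem 5** (Weak convergence and efficiency). *Let $P\in\mathcal M$ satisfy Assumptions 6 and 7. Suppose $J=J_n\to\infty$,*
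$$J\rho_n=o_P(n^{-1/2})\qquad\text{and}\qquad J^3(\delta_n+n^{-1/2})=o_P(1).$$
*Then, for every $t\in(0,K]$,*
$$\sqrt n\{\tilde\lambda(t)-\lambda(t)\}=\mathbb G_n\varphi^*_t+o_P(1),\qquad \hat v_t\to_P\|\varphi^*_t\|^2.$$
*Hence $\tilde\lambda(t)$ is regular and efficient. Moreover, $\sqrt n(\tilde\lambda-\lambda)$ converges weakly in $\ell^\infty((0,K])$ to a tight centered Gaussian process with covariance $E(\varphi^*_s\varphi^*_t)$.*

For example, $J=\lceil\log n\rceil$ works whenever $\delta_n=O_P(n^{-c})$ and $\rho_n=O_P(n^{-1/2-c})$ for some $c>0$.

**Theorem 6** (Doubly robust consistency). *Let $P\in\mathcal M$ satisfy Assumptions 6 and 7. Whether or not $\delta_n\to0$,*
$$\sup_t|\tilde\lambda(t)-\lambda(t)|=O_P\{J(\rho_n+n^{-1/2})\}.$$

The remainder $\rho_n$ vanishes if $(\hat S_a,\hat f,\hat f_Z)$ are correct. It also vanishes if $(\hat q_a,\hat\pi^*,\hat m,\hat m_j)$ are correct.

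## 4 Numerical example

The loss from ignoring other time points can be computed exactly. Take discrete time with $K=\tau=2$, $C=2$, $\pi_a=1/2$, and $V$ empty. Let $W$ be uniform on $\{1,2\}$ and independent of $\Gamma$. For $0<x\le1/4$, give both arms the event probabilities
$$p_a(t\mid w)=x\ \text{ if }t=w,\qquad p_a(t\mid w)=\tfrac12-x\ \text{ if }t\ne w.$$
The two strata have the same risk by time 2 and differ only in when events occur.

Here $r=1/P(\Gamma=1)$ is constant. The base and structured estimators of Martin et al. both have asymptotic variance $r$, and no weighting in Theorem 3(a) does better. The efficiency bound is
$$\|\varphi^*_2\|^2=r\,\frac{32y}{1+16y},\qquad y=x(\tfrac12-x).\tag{4}$$

| $x$ | 0.25 | 0.10 | 0.05 | 0.01 | $\to0$ |
|---|---|---|---|---|---|
| Earlier variance divided by the bound | 1.00 | 1.28 | 1.89 | 6.88 | $\to\infty$ |

The selection, treatment, censoring and survival lower bounds stay fixed as $x\to0$. Also $\mathcal I=32ry$ and $\epsilon=1/2$. The lower bound in Theorem 2(c) is therefore attained at $x=1/4$, and the ratio to the upper bound tends to one as $x\to0$.

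## 5 Discussion

When the effect modifiers are known, efficient estimation draws each increment of the effect curve mainly from the strata that measure it most precisely. The harmonic mean in (2) expresses this. It also explains why subjects who cannot be followed to the horizon remain useful.

The results have limits. The gain relies on (1) holding at all the times used. Theorem 5 requires Assumption 7, which is stronger than $\mathcal I<\infty$, and a rate for the additional regressions on $V$. In continuous time, uniform convergence rates alone do not give a product bound for $R_t$. Our comparisons are asymptotic, and we have not studied the choice of $J$ in finite samples.

## Appendix A: Identification (Section 2)

### Proof of Theorem 1

Assumption 1 gives $S_a(t\mid W)=P(T_a>t\mid W,\Gamma=1)$. Assumption 3 then gives (1) and the formula for $\lambda$. By Assumption 2, the product-limit formula identifies $S_a(t\mid W)$ on $\{\chi_t>0\}$. For $t\le\tau$, this event has positive conditional probability given $V$, so $f(t,V)$ is identified in the source population. Since $P(\Gamma=1\mid V)=\pi^*>0$, it is identified $P$-almost surely. ∎

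## Appendix B: Estimator properties (Section 3)

Standard results used below are stated as D1–D4 in Appendix D.

### B.1 Preliminary lemmas

**Lemma 1.** *(i) $E(Bu\mid A,W,\Gamma)=0$, $E(Bu\,Bv)=\langle(I+\mathcal K)u,v\rangle$, and*
$$\|u\|_{\mathcal L}^2\le\|Bu\|^2\le\epsilon^{-1}\|u\|_{\mathcal L}^2.$$
*In particular, $B\mathcal L$ is closed.*

*(ii) For bounded $b(W)$, we have $\Gamma b\chi_t\xi_t\in B\mathcal L$. For $v\in\mathcal L$,*
$$E_1(\xi_t\,Bv\mid W)=-\int_0^te_v\,d\mu\quad\text{on }\{\chi_t>0\}.\tag{5}$$

*Proof.* Condition on $(A,W,\Gamma=1)$, and let $P_C$ be the law of $C$. Observed events have measure $Gp\,d\mu$, and observed censorings have measure $S\,dP_C$. By Fubini's theorem the mean of $Bu$ is $\int uGp\,d\mu-\int F^u\,dP_C=0$. The mean of $Bu\,Bv$ is
$$\int uvGp\,d\mu+\int\frac{F^uF^v}{S}\,dP_C=\int v(x)\Big\{u(x)G(x)+\int_{[x,K]}\frac{F^u}{S}\,dP_C\Big\}p(x)\,d\mu(x).\tag{6}$$
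Cauchy–Schwarz gives $F^u(c)^2\le(1-\epsilon)\int_0^cu^2p\,d\mu$. Hence
$$\int\frac{(F^u)^2}{S}\,dP_C\le\frac{1-\epsilon}{\epsilon}\int u^2Gp\,d\mu.$$
Applied to $|u|$ and $|v|$, this also justifies Fubini's theorem. Part (i) follows.

For (ii), suppose $G(t)>0$ and put
$$k(x)=\int_0^{t\wedge x}\frac{d(1/S)}G,\qquad u(x)=-S(t)\Big\{\frac{1(x\le t)}{S(x)G(x)}-k(x)\Big\}.$$
The product rule gives $d(Sk)=\{1(x\le t)/(SG)-k\}p\,d\mu$. Thus $F^u=-S(t)Sk$, and the score of $u$ is $D_t$. Since $G(t)u$ is bounded, $\Gamma b\chi_t\xi_t\in B\mathcal L$. Next,
$$\int_{[x,K]}k\,dP_C=k(x)G(x)+1(x\le t)\{1/S(t)-1/S(x)\}.$$
So the braces in (6) equal $-1(x\le t)$, and the conditional mean of $D_t\,Bv$ is $-F^v(t)$. Subtracting the arms gives (5). ∎

**Lemma 2.** *For $u\in\mathcal L$, the following are equivalent:*

*(a) $u\in\mathcal U$;*

*(b) for each $t\in\mathbb T$, $\int_0^te_u\,d\mu$ agrees with a function of $V$ on $\{\chi_t>0\}$;*

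*(c) $E(U_jBu)=0$ for all $j$.*

*Consequently $B\mathcal L=B\mathcal U\oplus\mathcal N$, an orthogonal sum.*

*Proof.* Since $\chi_t$ is nonincreasing, (a) implies (b).

Assume (b), and draw $W,W'$ independently from the source law given $V$. The times at which $\chi_t$ is positive for both form an interval starting at zero. Almost surely, the two indefinite integrals agree at all points of $\mathbb T$ in this interval. They are right-continuous, and the right endpoint belongs to $\mathbb T$ if it has positive mass. Hence $e_u(\cdot,W)=e_u(\cdot,W')$ $\mu$-a.e. on the interval. By Fubini's theorem, for almost every $(t,v)$, $e_u(t,W)$ is constant given $V=v$ and $\chi_t>0$. Its conditional median is a jointly measurable choice of $d_u$. This proves (a).

Finally, fix $t\in\mathbb T$ and write $y=\int_0^te_u\,d\mu$ on $\{\chi_t>0\}$. If $t_j=t$, then (5) gives
$$E(U_jBu)=-E\big[\Gamma b_j\chi_t\{m(t,V)y-E_1(\chi_ty\mid V)\}\big].$$
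By uniqueness of Fourier transforms, all these terms vanish exactly when the braces vanish on $\{\chi_t>0\}$. Since $m(t,V)>0$ there, this is (b). The decomposition follows because $\mathcal N\subset B\mathcal L$ by Lemma 1. ∎

**Lemma 3.** *$\Pi$ is the orthogonal projection of $\mathcal L$ onto the closed subspace $\mathcal U$. If $\mathcal I<\infty$, then $u^\circ\in\mathcal U$, $\|u^\circ\|_{\mathcal L}^2=\mathcal I$, and*
$$\langle u^\circ,u\rangle=\ell(u):=-E\Big[\Gamma r\int_0^\tau d_u\,d\mu\Big]\qquad(u\in\mathcal U).$$

*Proof.* Closedness follows from Lemma 2(c). On $\Omega_+$ we have the pointwise relations
$$e_{Mx}=x,\qquad \sum_aq_ap_a(Mx)_av_a=\frac{x\,e_v}\sigma,\qquad \frac{e_v^2}\sigma\le\sum_aq_ap_av_a^2.\tag{7}$$

For $v\in\mathcal U$, we claim $d_v=0$ a.e. on $\{H=0\}$. If $\sigma=0$ with positive conditional probability given $V$, then $d_v=e_v=0$ there. Otherwise the claim follows from $d_v^2E_1(1/\sigma\mid V)<\infty$, a consequence of (7). Note also that $\sigma>0$ a.e. on $\{H>0\}$, and $\sigma=\infty$ a.e. on $\{H=\infty\}$.

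The function $\bar e_u$ is either zero or the conditional mean of $e_u$ with weights $1/\sigma$. So (7) gives $\|M(e_u-\bar e_u)\|_{\mathcal L}\le\|u\|_{\mathcal L}$. We have $e_{\Pi u}=\bar e_u$ a.e. on $\Omega$, because both sides vanish where $\sigma=0$. Hence $\Pi u\in\mathcal U$. For $v\in\mathcal U$, conditioning on $V$ gives
$$\langle u-\Pi u,v\rangle=E\Big[\Gamma\int1_{\Omega_+}\frac{(e_u-\bar e_u)d_v}{\sigma}\,d\mu\Big]=0.$$
The assertions about $u^\circ$ follow from (7), the claim, and $E_1(H/\sigma\mid V)=1$ on $\{0<H<\infty\}$. In particular, $d_{u^\circ}=-rH1(t\le\tau)$. ∎

### B.2 Proof of Theorem 2

**Step 1: every score satisfies the linearized restriction.** Let $(P_\theta)\subset\mathcal M$ be differentiable in quadratic mean with score $s$. Let $Bu$ be the projection of $s$ onto $B\mathcal L$. We have $P_\theta=(1+\theta s)P+o(\theta)$ in total variation.

Let $Q_{\theta,w}$ be the law of $(A,\check T,\Delta)$ given $W=w,\Gamma=1$. Let $L_\theta(w)$ be the density, relative to its value under $P$, of the absolutely continuous part of $P_\theta(W\in\cdot,\Gamma=1)$. Then
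$$E_1\big\|L_\theta(W)Q_{\theta,W}-(1+\theta s)Q_{0,W}\big\|_{TV}=o(\theta).$$
Every sequence $\theta\to0$ has a subsequence along which the integrand is $o(\theta)$ almost surely. Normalizing gives
$$Q_{\theta,W}=[1+\theta\{s-E_1(s\mid W)\}]Q_{0,W}+o(\theta).$$
By D1, restriction (1) under $P_\theta$, and Lemma 1(ii),
$$\frac{f_\theta(t,V)-f(t,V)}\theta\to E_1(\xi_ts\mid W)=-\int_0^te_u\,d\mu\quad\text{on }\{\chi_t>0\}.$$
The left side is a function of $V$, so Lemma 2 gives $u\in\mathcal U$. By Assumption 5 and the subsequence argument, the quotient at $t=\tau$ converges to $-\int_0^\tau d_u\,d\mu$ in $P$-probability.

**Step 2: the derivative.** Let the path be regular, and suppress $\tau$. Then
$$\lambda(P_\theta)-\lambda=\frac{E_\theta\{\omega(f-\lambda)\}+E_\theta\{\omega(f_\theta-f)\}}{E_\theta\omega}.$$
By Step 1 and bounded convergence, the derivative is $\alpha^{-1}E\{\omega(f-\lambda)s\}+\ell(u)$. Now
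$$\omega(f-\lambda)=\alpha\varphi^c+(\omega-\omega_Z)(f-f_Z),$$
and we show that the last term is orthogonal to $s$.

Let $g$ be bounded with $E(g\mid Z)=0$, and put $g_\theta=E_\theta(g\mid Z)$. The Hellinger distance from $P_\theta$ to $P$ is $O(\theta)$, so Cauchy–Schwarz gives
$$E_\theta g_\theta^2=(E_\theta-E)(gg_\theta)=O(\theta)\{(E_\theta g_\theta^2)^{1/2}+|\theta|\}.$$
Thus $E_\theta g_\theta^2=O(\theta^2)$. Apply this to $\omega-\omega_Z$ and to $f-f_Z$. They are independent given $Z$ under $P_\theta$, so their product has $P_\theta$-mean $O(\theta^2)$, as required. Therefore
$$\frac{d}{d\theta}\lambda(P_\theta)\Big|_{\theta=0}=E(\varphi^cs)+\ell(u).\tag{8}$$

**Step 3: enough paths exist.** Let $\mathcal U_b$ consist of those $u\in\mathcal U$ for which $d_u$ can be chosen bounded. Multiplying by $1(|d_u|\le N)$ shows that this linear space is dense in $\mathcal U$. Fix $u\in\mathcal U_b$ and write $d=d_u$. Since $u$ may be unbounded and $p_a$ may vanish, we define $p^\theta_a$ in three cases.

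- On $\Omega\cap\{|u_0|+|u_1|\le|\theta|^{-1/2}\}$, put $p_a^\theta=p_a(1+\theta u_a)$.
- Elsewhere, if $|\theta d|\le p_0\vee p_1$, change only the larger density ($p_1$ in a tie), so that $p_1-p_0$ changes by $\theta d$.
- Otherwise, add $(\theta d)_+$ to $p_1$ and $(\theta d)_-$ to $p_0$.

For small $\theta$ these functions are nonnegative, and
$$p_1^\theta-p_0^\theta=p_1-p_0+\theta d,\qquad \sup_w\int|p_a^\theta-p_a|\,d\mu=O(|\theta|^{1/2}).$$
Put the remaining mass at $\infty$, so that $S_a^\theta\ge\epsilon/2$. Keep the treatment and censoring laws fixed. The path lies in $\mathcal M$ and has $f_\theta(t)=f(t)-\theta\int_0^td\,d\mu$.

Let $z_a^\theta=\{(p_a^\theta)^{1/2}-p_a^{1/2}\}/\theta$. In the first case, $(z_a^\theta)^2\le p_au_a^2$. In the other two cases, on $\Omega$ and with $0/0=0$, Assumption 6 gives
$$q_a(z_a^\theta)^2\le\frac{q_ad^2}{p_0\vee p_1}\le2q_a\sum_bp_bu_b^2\le2\kappa^{-2}\sum_bq_bp_bu_b^2.$$
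Off $\Omega$, both $q_a$ vanish. Almost every point of $\Omega$ eventually falls in the first case. Dominated convergence therefore gives $z^\theta_a\to u_ap_a^{1/2}/2$ in $L^2(\Gamma q_a\,d\mu\,dP)$. This is differentiability in quadratic mean for observed events.

For censored observations,
$$\frac{S_a^\theta(c)^{1/2}-S_a(c)^{1/2}}\theta=-\frac{\int_0^cz_a^\theta\{(p_a^\theta)^{1/2}+p_a^{1/2}\}\,d\mu}{S_a^\theta(c)^{1/2}+S_a(c)^{1/2}}.$$
The right side is a linear operator applied to $z_a^\theta$. By Cauchy–Schwarz and Fubini's theorem, it is bounded from $L^2(\Gamma q_a\,d\mu\,dP)$ to $L^2(\Gamma\pi_a\,dP_C\,dP)$. It converges in operator norm, since $\sup_w\int\{(p_a^\theta)^{1/2}-p_a^{1/2}\}^2d\mu\to0$. The quotient thus tends to $-F^u_a/(2S_a^{1/2})$, and the path has score $Bu$.

For $c\in\mathbb R$, also multiply the law of $(Z,\Gamma)$ by $1+\theta c\,\omega(f_Z-\lambda)/\alpha$, and the law of $V$ given $Z$ by $1+\theta c\,\omega_Z(f-f_Z)/\alpha$. Keep the law of $W$ given $(V,\Gamma)$ fixed. This preserves the model. Hence every element of the linear space $\mathbb R\varphi^c+B\mathcal U_b$ is the score of a regular path.

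**Step 4: the case $\mathcal I<\infty$.** By Lemmas 1 and 3, $I+\Pi\mathcal K$ is self-adjoint on $\mathcal U$ with spectrum in $[1,1/\epsilon]$. This gives existence and uniqueness of $u^*$, the stated operator norm, and the series (3). For $u\in\mathcal U$,
$$E(Bu^*Bu)=\langle u^\circ,u\rangle=\ell(u).\tag{9}$$
By (8), $\varphi^c+Bu^*$ is a gradient. By Step 3 it lies in the closure of a linear space of scores, so it is efficient (D4). Its two terms are orthogonal, and
$$\|Bu^*\|^2=\langle u^\circ,(I+\Pi\mathcal K)^{-1}u^\circ\rangle\in[\epsilon\mathcal I,\mathcal I].$$

**Step 5: the case $\mathcal I=\infty$.** Let $u^N=u^\circ1(r\le N,H\le N)\in\mathcal U_b$. As in Lemma 3,
$$\ell(u^N)=\|u^N\|_{\mathcal L}^2=:\mathcal I_N\uparrow\infty.$$
Thus $\ell(u^N)/\|Bu^N\|\ge(\epsilon\mathcal I_N)^{1/2}\to\infty$, and no gradient exists.

On the path with score $Bu^N$, take $\theta_n=1/(\sqrt n\|Bu^N\|)$. For each large $N$, local asymptotic normality shows that testing $P^n$ against $P_{\theta_n}^n$ converges to testing $N(0,1)$ against $N(1,1)$. The two parameter values differ asymptotically by at least $(\epsilon\mathcal I_N/n)^{1/2}$. A regular estimator has the same tight limit law under all these sequences. It would give tests whose limiting errors tend to zero as $N\to\infty$, a contradiction. ∎

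### B.3 Proof of Theorem 3

(a) By Lemma 1, $g=\Gamma h\chi_\tau\xi_\tau$ belongs to $B\mathcal L$, and $E(gBu)=\ell(u)$ for $u\in\mathcal U$. By (8), $\varphi^h$ is a gradient, so $\mathcal I<\infty$. By (9) and Lemma 2, $g-Bu^*\in\mathcal N$. Since $\varphi^*_\tau\perp\mathcal N$, the projection formula follows.

(b) Apply (a) with $h=r/\chi_\tau$. Efficiency holds exactly when $\Gamma r\xi_\tau\in B\mathcal U$. By (5) and Lemma 2, this is the stated condition.

(c) Let $g$ be the displayed outcome term. It belongs to $B\mathcal L$. The vector $E_1(\xi g\mid W)$ is $r$ times column $\tau$ of $\{E_1(\Sigma^{-1}\mid V)\}^{-1}$, so $g\in B\mathcal U$ by Lemma 2. For $u\in\mathcal U$, the vector $E_1(\xi Bu\mid W)$ depends only on $V$. Conditioning on $V$ therefore gives $E(gBu)=\ell(u)$. By (9), $g=Bu^*$. ∎

### B.4 Proof of Theorem 4

Condition on $(A=a,W,\Gamma=1)$, and let $\Lambda,\hat\Lambda$ be the cumulative hazards of $S,\hat S$. The random measure $\Delta1(\check T\in dx)-1(\check T\ge x)\,d\hat\Lambda(x)$ has mean $GS_-(d\Lambda-d\hat\Lambda)$. Also
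$$d(1/\hat S)=d\hat\Lambda/\hat S,\qquad d(S/\hat S)=S_-(d\hat\Lambda-d\Lambda)/\hat S.$$
If $\hat G(t)>0$, the mean of $\hat D_t$ is therefore $\hat S(t)\int_0^t(G/\hat G)\,d(S/\hat S)$. Since $S(t)-\hat S(t)=\hat S(t)\int_0^td(S/\hat S)$, restriction (1) gives
$$E_1(\hat X_t\mid W)=\hat\chi_t(f-\hat f)(t,V)+R_t.$$
Iterated expectation and Assumption 4 yield
$$E\hat\psi_t-\alpha\lambda(t)=E\frac{\Gamma\hat\omega_ZR_t}{\hat\pi^*\hat m}+E\Big[\hat\omega_Z\Big(\frac{\pi^*\tilde m}{\hat\pi^*\hat m}-1\Big)(f-\hat f)\Big]+E\big[(\hat\omega_Z-\omega_Z)(f_Z-\hat f_Z)\big].$$
Similarly, at time $t_j$,
$$E\hat U_j=E\big[\Gamma(b_j\hat m-\hat m_j)R_{t_j}\big]+E\big[\Gamma\{\tilde m_j(\hat m-\tilde m)-\tilde m(\hat m_j-\tilde m_j)\}(f-\hat f)\big].$$
The bounds on the fits and Cauchy–Schwarz complete the proof. ∎

### B.5 Proof of Theorem 5

Let $\psi_t$ be $\hat\psi_t$ evaluated at the true nuisances, and put $\varphi_t=\{\psi_t-\omega\lambda(t)\}/\alpha$. This is the gradient of Theorem 3(a) with $\tau=t$ and $h=r/m(t,V)$. Hence $\varphi^*_t=\varphi_t-\Pi_{\mathcal N}\varphi_t$.

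**Step 1: stability of the residuals.** In arm $A$, write
$$G(t)D_t=-S(t)\int_0^tg_t(x)\,d\nu(x),\qquad g_t(x)=\frac{G(t)}{G(x)},\qquad \nu(x)=\frac{\Delta1(\check T\le x)}{S(\check T)}-\frac1{S(x\wedge\check T)}+1,$$
with $g_t=0$ if $G(t)=0$. The same representation holds with hats.

The total variation of $\nu$ is bounded, and $t\mapsto1(x\le t)g_t(x)$ has variation at most 2. It follows that $\psi_t,\hat\psi_t,U_j,\hat U_j$ are uniformly bounded. Moreover, $\psi_t$, $\hat\psi_t$ and $\varphi_t$ have uniformly bounded variation in $t$.

For $x\le t$, monotonicity of $G$ and $\hat G$ gives
$$G(t)|\hat g_t(x)-g_t(x)|\le2\sup|\hat G-G|.$$
Since $g_t$ is nondecreasing in $x$ with values in $[0,1]$, integration by parts gives
$$G(t)\Big|\int_0^tg_t\,d(\hat\nu-\nu)\Big|\le2G(t)\sup_{x\le t}|\hat\nu-\nu|(x)\lesssim\sup_xG(x)|\hat S-S|(x).$$
Now $\chi_t\xi_t=(2A-1)G_{1-A}(t)\{G_A(t)D_t\}/\pi_A$ and $G_{1-A}\le G_A/\kappa$. The two displays imply $\sup_t|\hat\chi_t\hat\xi_t-\chi_t\xi_t|\lesssim\delta(W)$. The remaining factors are bounded, $\chi_t\le G_a(t)$, and $\|\sup_t|\tilde m-m|\|\lesssim\|\Gamma\delta\|$. Hence
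$$\big\|\sup_t|\hat\psi_t-\psi_t|\big\|+\max_{j\le J}\|\hat U_j-U_j\|\lesssim\delta_n.\tag{10}$$

**Step 2: the initial estimator.** A bounded family of functions that is monotone in $t$ has $L^2(P)$ bracketing number $O(\eta^{-2})$. To see this, partition time so that its mean varies by at most $\eta^2$ between partition points, and bracket those points separately. By the Jordan decomposition, the families in Step 1 have polynomial bracketing numbers, with constants independent of the fits.

Apply D2 in each fold, conditionally on the training data. With (10), this gives $\sup_t|\mathbb G_n(\hat\psi_t-\psi_t)|=o_P(1)$. Theorem 4 and $P_n\omega\to\alpha$ then give
$$\sup_t|\hat\lambda(t)-\lambda(t)-P_n\varphi_t|=o_P(n^{-1/2}).\tag{11}$$

**Step 3: the estimated correction.** Let $U=(U_1,\dots,U_J)^\top$ and $a_n=\delta_n+n^{-1/2}$. Put
$$\Xi=E(UU^\top),\qquad c_t=E(U\varphi_t),\qquad \beta_t=(\Xi+I/J)^{-1}c_t,$$
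and let $\hat\Xi=P_n\hat U\hat U^\top$ and $\hat c_t=P_n\hat U\hat\varphi_t$. Comparing each ridge objective with its value at zero gives $\sup_t(|\beta_t|+|\hat\beta_t|)=O_P(J^{1/2})$.

By (10), (11), Markov's inequality and D2 applied to each coordinate,
$$\|\hat\Xi-\Xi\|_{\rm op}+\sup_t|\hat c_t-c_t|=O_P(Ja_n).$$
The identity
$$\hat\beta_t-\beta_t=(\hat\Xi+I/J)^{-1}\{\hat c_t-c_t-(\hat\Xi-\Xi)\beta_t\}$$
now gives $\sup_t|\hat\beta_t-\beta_t|=O_P(J^{5/2}a_n)$.

Since $EU=0$, we have $|P_nU|=O_P(J^{1/2}n^{-1/2})$. Theorem 4, (10) and the conditional Chebyshev inequality give
$$|P_n(\hat U-U)|=O_P\{J^{1/2}(\rho_n+\delta_nn^{-1/2})\}.$$
Combining these bounds,
$$\sup_t|\hat\beta_t^\top P_n\hat U-\beta_t^\top P_nU|=O_P(J\rho_n+J^3a_nn^{-1/2})=o_P(n^{-1/2}).$$
Define the linear map $A_Jg=U^\top(\Xi+I/J)^{-1}E(Ug)$. We have shown that, uniformly in $t$,
$$\sqrt n\{\tilde\lambda(t)-\lambda(t)\}=\mathbb G_n(\varphi_t-A_J\varphi_t)+o_P(1).\tag{12}$$

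**Step 4: efficiency.** For any fixed finitely supported $\beta$ and all large $J$,
$$\|g-A_Jg\|^2\le\|g-\beta^\top U\|^2+|\beta|^2/J.$$
So $\|g-A_Jg\|$ converges to the distance from $g$ to $\mathcal N$. Since $A_Jg\in\mathcal N$, Pythagoras' theorem gives $A_Jg\to\Pi_{\mathcal N}g$ in $L^2(P)$. With (12), this proves the asymptotic linearity.

By Step 3, the $L^2(P_n)$ distance between $\hat\varphi_t-\hat\beta_t^\top\hat U$ and $\varphi_t-A_J\varphi_t$ is $O_P(J^3a_n)$. Markov's inequality and the law of large numbers then give $\hat v_t\to_P\|\varphi^*_t\|^2$.

**Step 5: tightness.** The eigenvalues of $A_J$ lie in $[0,1]$, so $\|A_Jg\|\le\|g\|$. Its coefficient vector has norm at most $J^{1/2}\|g\|$, so $|A_Jg|\lesssim J\|g\|$. Eventually $J\le\sqrt n$. By D3, the increments of $t\mapsto\mathbb G_nA_J\varphi_t$ have subexponential norm $\lesssim\|\varphi_s-\varphi_t\|$.

This semimetric has polynomial covering numbers by Step 2, and the process is continuous with respect to it. Hence the process is asymptotically tight by D3. So is $\mathbb G_n\varphi_t$, by D2. Step 4 identifies the finite-dimensional limits in (12), which proves weak convergence. ∎

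### B.6 Proof of Theorem 6

The boundedness and bracketing statements in B.5 do not use consistency. Together with Theorem 4, they give
$$\sup_t|\hat\lambda(t)-\lambda(t)|=O_P(\rho_n+n^{-1/2}),\qquad |P_n\hat U|=O_P\{J^{1/2}(\rho_n+n^{-1/2})\}.$$
Also $|\hat\beta_t|^2\le JP_n\hat\varphi_t^2=O_P(J)$ uniformly in $t$. The result follows. ∎

## Appendix C: Numerical example (Section 4)

Here $f=0$, so $\varphi^c=0$. Because $\Gamma\perp W$, the base and structured influence functions of Martin et al. both equal $\Gamma r\xi_2$. Since $E_1(\xi_2^2\mid W)=1$, their variance is $r$. For any weight with $E_1h=r$, Jensen's inequality gives $\|\varphi^h\|^2=r^{-1}E_1h^2\ge r$.

In the coordinates $(\xi_1,\xi_2-\xi_1)$, the conditional covariance is $4\{\operatorname{diag}(p)-pp^\top\}$, where $p$ is the vector of event probabilities. Its inverse is $\frac14\{\operatorname{diag}(1/p)+2\mathbf 1\mathbf 1^\top\}$. Averaging over $W$ gives
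$$\tfrac14\{I/(4y)+2\mathbf 1\mathbf 1^\top\}.$$
The vector $\mathbf 1$ is an eigenvector of this matrix with eigenvalue $(1+16y)/(16y)$. Theorem 3(c) now gives (4). Finally, $\sigma=4p$, so $H=16y$ and $\mathcal I=32ry$.

## Appendix D: Additional results

**D1** (Gill and Johansen, 1990; van der Vaart, 1998, Section 20.3). Let $Q$ be a law of $(\check T,\Delta)$ with $Q(\check T\ge t)>0$ and $S(t)>0$. The product-limit functional is Hadamard differentiable at $Q$, with influence function $D_t$. In particular, if $Q_\theta=(1+\theta s)Q+o(\theta)$ in total variation, then $S_\theta(t)=S(t)+\theta\,Q(D_ts)+o(\theta)$.

**D2** (van der Vaart, 1998, Theorem 19.5 and Corollary 19.35). For a class with envelope $F$ and $L^2(P)$ bracketing numbers $N_{[\,]}(\eta)$,
$$E^*\sup_g|\mathbb G_ng|\lesssim\int_0^{\|F\|}\{1+\log N_{[\,]}(\eta)\}^{1/2}\,d\eta.$$
The class is Donsker if the integral is finite.

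**D3** (van der Vaart and Wellner, 1996, Lemmas 2.2.9–2.2.10 and Theorem 2.2.4). If $\|g\|\le s$ and $|g|\lesssim\sqrt n\,s$, then $\mathbb G_ng$ has subexponential Orlicz norm $\lesssim s$. Separable processes whose increments are bounded in this norm by a fixed semimetric with polynomial covering numbers are asymptotically equicontinuous.

**D4** (van der Vaart, 1998, Theorems 25.20–25.21 and Lemma 25.23). If a gradient lies in the closure of a linear space of scores, its variance is the convolution and local asymptotic minimax lower bound. An estimator that is asymptotically linear with this gradient is regular and efficient.
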